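# Stabilization of cluster formations in undirected Kuramoto networks by a designed learning rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which multi-cluster formations of an undirected Kuramoto network can be stabilized by adaptive coupling. The partition is assumed to be externally equitable, and the natural frequencies to be equal inside clusters and non-resonant between them. Under these assumptions, stabilizing plasticity parameters exist if and only if every cluster lies in one connected component of the network. No intra-cluster links are required. Moreover, for given frequencies, a given bound on the network size and a sufficiently large decay rate of the couplings, one learning rule makes all such formations locally exponentially stable for every sufficiently small plasticity gain. This rule can be taken uniformly close to the sine. Adaptation is essential: if the network is a nontrivial covering of its graph of clusters, no static pairwise phase coupling yields exponential stability. Two analytical examples illustrate the results.

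## 1. Introduction

In a multi-cluster formation, the oscillators of a network split into groups that are phase synchronized internally but run at different frequencies. The existence of such a formation is governed by the links between clusters, which should form an externally equitable partition (Schaub et al., 2016). For Kuramoto networks with weak adaptive coupling, such a partition gives an invariant toroidal manifold (Feketa et al., 2019).

The known general stability conditions rely on the links inside clusters. Menara et al. (2020) and Kato and Ishii (2022) treat static coupling and assume that each cluster induces a connected subgraph. Feketa et al. (2020) treat adaptive coupling under a spectral condition which, for undirected graphs, requires the same connectivity. They stress that intra-cluster links are irrelevant for existence and regard them as essential for stability. This leaves open which of the existing formations can be stable at all.

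Synchronization without direct links has been analyzed for star-like motifs, where the synchronized nodes have a common neighbor (Qin et al., 2019, 2021; Kumar and Rosenblum, 2021; von der Gracht et al., 2023). It also occurs between symmetric nodes in phase-locked states of identical oscillators (Nicosia et al., 2013). Coupling functions that stabilize clusters have been designed for globally coupled identical oscillators (Kori et al., 2008; Orosz et al., 2009), and external vibration of the weights is used in Qin et al. (2023).

The present paper answers the question for undirected networks with non-resonant cluster frequencies. The only obstruction is a cluster that meets two components of the network. In particular, every externally equitable partition of a connected graph can be stabilized, however far apart the nodes of a cluster are. The stabilizing rule is autonomous and identical on all links. The result covers partitions that no static pairwise phase coupling can stabilize exponentially.

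The proof uses a normal form of high order, constructed by the parametrization method as in von der Gracht et al. (2023). Higher-order effective interactions in fast adaptive networks are also derived in Kuehn and Murphy (2026). The design of the rule is guided by the relation between adaptation and inertia found in Berner et al. (2021). The new ingredients are a triangular structure of the normal form with respect to graph distance, and a rule that makes all of its diagonal blocks dissipative at once.

Section 2 states the problem and proves the obstruction for static coupling. Section 3 contains the main result and its proof. Examples and conclusions follow in Sections 4 and 5.

**Notation.** $\mathcal T_n$ is the $n$-dimensional torus, $|\cdot|_0$ is the supremum norm, and $\mathrm i$ is the imaginary unit. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\mathbf e_s$ are the unit vectors of $\mathbb Z^m$.

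## 2. Preliminaries and Problem Statement

Let $\mathcal G$ be a simple undirected graph with adjacency matrix $[a_{ij}]$. Every edge carries two links $j\to i$ and $i\to j$, each with its own coupling strength. The network is

$$
\dot\theta_i=w_i+\sum_j a_{ij}k_{ij}\sin(\theta_j-\theta_i),\qquad
\dot k_{ij}=-\gamma k_{ij}+\mu_{ij}\Gamma(\theta_j-\theta_i),
\tag{1}
$$

where $\gamma,\mu_{ij}>0$ and $\Gamma\in C^1(\mathcal T_1)$ is the learning rule. Let $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_m\}$, $m\ge2$, be a partition of the nodes. The following conditions will be used.

- **(A1)** $w_i=\bar w_s$ for all $i\in\mathcal P_s$.
- **(A2)** For $s\ne r$, every node of $\mathcal P_s$ has the same number $c_{sr}\ge0$ of neighbors in $\mathcal P_r$.
- **(N)** $\sum_s n_s\bar w_s\ne0$ for every nonzero $n\in\mathbb Z^m$ with $\sum_sn_s=0$.
- **(C)** Every cluster is contained in one connected component of $\mathcal G$.

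Let $\mathcal S\cong\mathcal T_m$ be the set of phase vectors that are constant on each cluster. A *formation* is an invariant manifold $\mathcal M=\{(\theta,u(\theta)):\theta\in\mathcal S\}$ of (1) with continuous $u$. It is *locally exponentially stable with rate $\lambda$* if, for some $C$, the distance to $\mathcal M$ of every solution starting nearby is at most $Ce^{-\lambda t}$ times its initial value.

**Remark 1.** (A1) and (A2) are the structural existence conditions of Feketa et al. (2020), with $c_{sr}=0$ allowed. Condition (N) holds for almost all $\bar w$, and for $m=2$ it means $\bar w_1\ne\bar w_2$. Condition (C) is automatic if $\mathcal G$ is connected.

The problem is to decide when $\gamma,\mu_{ij},\Gamma$ can be chosen so that (1) has a stable formation. For static coupling, connectivity is not enough.

**Proposition 1.** *Let $\mathcal G$ be connected and have no intra-cluster edges. Let (A1) and (A2) hold with all $c_{sr}\le1$, and let some cluster have at least two nodes. Then, for arbitrary $\bar w$ and $f_{sr}\in C^1(\mathcal T_1)$, the manifold $\mathcal S$ is not locally exponentially stable for*

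$$
\dot\theta_i=\bar w_s+\sum_r\sum_{j\in\mathcal P_r}a_{ij}f_{sr}(\theta_j-\theta_i),\qquad i\in\mathcal P_s .
$$

*Proof.* Adjacent clusters are joined by perfect matchings, so all clusters have the same size $n_0\ge2$. On $\mathcal S$, the divergence of the vector field is $n_0$ times the divergence of its restriction to $\mathcal S$. Let $\mathcal J_t$ be the Jacobian determinant of the time-$t$ map of this restriction. By Liouville's formula, the linearized flow induces a map of determinant $\mathcal J_t^{\,n_0-1}$ on the directions normal to $\mathcal S$. Exponential stability would give $\mathcal J_t<1$ everywhere for large $t$. This is impossible for a diffeomorphism of $\mathcal T_m$. ∎

The following case of the persistence theorem for normally hyperbolic manifolds is needed (Fenichel, 1971; Hirsch et al., 1977).

**(F)** *Let a smooth family of vector fields reduce to $\dot\theta=w+O(|k|)$, $\dot k=-\gamma k$ at $\varepsilon=0$. For every finite $r$ and all sufficiently small $|\varepsilon|$, it has an invariant graph $k=U(\theta,\varepsilon)$ over the torus of phases. The function $U$ is $C^r$ in $(\theta,\varepsilon)$, and $U(\cdot,0)=0$.*

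## 3. Stability of multi-cluster formations

**Theorem 2.** *Let $N\ge m\ge2$, let $\bar w\in\mathbb R^m$ satisfy (N), and let $\eta>0$. There is $\gamma_0$ such that for every $\gamma\ge\gamma_0$ there exist a real trigonometric polynomial $\Gamma$ with $|\Gamma-\sin|_0<\eta$ and constants $\mu_0,c>0$ with the following property.*

*Let $\mathcal G$ be any undirected graph with at most $N$ nodes, and let $\mathcal P$ be any partition into $m$ clusters satisfying (A1), (A2) and (C). If $\mu_{ij}\equiv\mu\in(0,\mu_0)$, then (1) has a formation that is locally exponentially stable with rate $c\mu^{2m-1}$.*

**Corollary 3.** *Let $\mathcal G$ be undirected and let (A1), (A2) and (N) hold. Parameters $\gamma,\mu_{ij},\Gamma$ for which (1) has a locally asymptotically stable formation exist if and only if (C) holds.*

*Proof.* Sufficiency follows from Theorem 2. Suppose that a cluster meets a component of $\mathcal G$ and also its complement. Take a solution on a formation and add a small constant to all phases of that component. The result is a nearby solution with a constant nonzero phase error in the cluster. ∎

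The rest of this section proves Theorem 2. Conditions (A1), (A2), (N) and (C) are assumed, $\Gamma(\psi)=\sum_r g_re^{\mathrm ir\psi}$ is a trigonometric polynomial, and $\varepsilon=\mu/\gamma$.

### 3.1 Normal form

For the moment, give each link $\ell=(j\to i)$ its own parameter $\varepsilon_\ell=\mu_{ij}/\gamma$. Solutions are sought in the form

$$
\theta=\varphi+\xi(\varphi),\qquad k=\kappa(\varphi),\qquad \dot\varphi=w+R(\varphi),
$$

where $\xi,\kappa,R$ are formal power series in the $\varepsilon_\ell$ without constant terms. With $\psi_\ell=\varphi_j-\varphi_i+\xi_j-\xi_i$, system (1) becomes

$$
R_i+(w+R)\cdot\nabla\xi_i=\sum_{\ell\text{ into }i}\kappa_\ell\sin\psi_\ell,\qquad
\kappa_\ell+\gamma^{-1}(w+R)\cdot\nabla\kappa_\ell=\varepsilon_\ell\Gamma(\psi_\ell).
\tag{2}
$$

A *cluster rotation* is a translation of $\varphi$ by an element of $\mathcal S$. It is required that $R$ be invariant under cluster rotations and that $\xi$ have zero mean over them.

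**Lemma 4.** *These equations have a unique formal solution whose coefficients are trigonometric polynomials in the phase differences. It has the following properties.*

*(a) Let $\beta$ be a monomial in the $\varepsilon_\ell$. Its coefficient in $\xi_i$, $R_i$ or $\kappa_{j\to i}$ vanishes unless every link of $\beta$ lies on a directed walk to $i$ made of links of $\beta$. The coefficient is determined by the subnetwork of these links and depends only on the phases of its nodes.*

*(b) If all $\varepsilon_\ell=\varepsilon$ and $\varphi\in\mathcal S$, then $\xi(\varphi)$ and $R(\varphi)$ are constant on clusters.*

*Proof.* Proceed by degree. The second equation determines $\kappa$, because $1+\gamma^{-1}w\cdot\nabla$ is invertible. In the first equation, the mean over cluster rotations determines $R$. The remaining part determines $\xi$, because by (N) the operator $w\cdot\nabla$ is invertible on the modes with zero mean.

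For (a), set the parameters of all links outside $\beta$ to zero. The nodes from which $i$ can still be reached form a closed subsystem, and uniqueness applies to it.

For (b), use induction on the degree, with the additional claim that on $\mathcal S$ the function $\kappa_{j\to i}$ depends only on the clusters of $i$ and $j$. By the induction hypothesis, all derivatives in (2) are tangent to $\mathcal S$. On $\mathcal S$, intra-cluster links contribute zero to the first equation. By (A2), the other links contribute equally to all nodes of a cluster. ∎

For $\varepsilon_\ell\equiv\varepsilon$, write $R=\sum_n\varepsilon^nR^{(n)}$, and let $M_n$ be the Jacobian matrix of $R^{(n)}$ at $0$.

### 3.2 Structure of the linearization

Define

$$
F_n=\{x:\ x_i=x_j\text{ whenever }i,j\text{ are in one cluster and }\operatorname{dist}_{\mathcal G}(i,j)\le n\}.
$$

Thus $F_0$ is the whole space and $F_n\subset F_{n-1}$. Let $E_n$ be the orthogonal complement of $F_n$ in $F_{n-1}$.

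For counting purposes only, add self-loops to $\mathcal G$ so that all nodes of $\mathcal P_s$ have the same number $c_{ss}$ of intra-cluster edges. Let $\mathcal Q$ be the graph on $\{1,\dots,m\}$ in which $s$ and $r$ are adjacent if $c_{sr}>0$, loops included. A *lift* of a walk $\pi=(s_0,\dots,s_n)$ in $\mathcal Q$ is a walk $(i_0,\dots,i_n)$ in the padded graph with $i_l\in\mathcal P_{s_l}$, counted with multiplicity. Since $\mathcal G$ is undirected, (A2) implies:

**(U)** All lifts of a given subwalk of $\pi$ extend to the same number of lifts of $\pi$.

For a closed walk $\pi$ and $0\le q\le n$, let $\pi^q$ be the same walk started at position $q$. Put

$$
D_\pi(x)=\sum_{\rm lifts}(x_{i_0}-x_{i_n})^2,\qquad
T_{\pi,q}(y,x)=\sum_{\rm lifts}y_{i_q}(x_{i_0}-x_{i_n}).
$$

A closed walk is *simple* if $s_1,\dots,s_n$ are distinct; the lengths $1$ and $2$ are allowed. It is *tight* if

$$
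\operatorname{dist}_{\mathcal Q}(s_0,s_l)=\min(l,n-l)\quad\text{for all }l .
$$

A tight walk has length at most $d:=2m-1$ and satisfies

$$
s_l=s_{l'},\ l\ne l'\quad\Longrightarrow\quad l+l'=n. \tag{3}
$$

For a tight walk, let $a<n/2$ be maximal with $s_a=s_{n-a}$. By (3), the *core* $C=(s_a,\dots,s_{n-a})$ is simple. Moreover, $\pi=\rho\,C\,\rho'^{-1}$, where $\rho,\rho'$ are shortest paths from $s_0$ to $s_a$. Replacing $\rho,\rho'$ by any other such paths gives a tight walk with the same core. Let $c(\rho)>0$ be the number of lifts of $\rho$ that end at a given node.

**Lemma 5.** *Let $\pi$ be a closed walk of length $n$.*

*(a) $T_{\pi,n}(x,x)=-\frac12D_\pi(x)$ for all $x$. If $D_{\pi^q}(y)=0$, then $T_{\pi,q}(y,\cdot)=0$.*

*(b) If $x\in F_{n-1}$ and $\pi$ is not tight, then $D_\pi(x)=0$.*

*(c) Let $x\in F_{n-1}$, and let $\pi=\rho C\rho'^{-1}$ be tight with $a\ge1$. Then $D_\pi(x)=c(\rho)c(\rho')D_C(\hat x)$, where the vector $\hat x$ does not depend on the choice of $\rho,\rho'$. Also, $T_{\pi,q}(x,x)=0$ for $0<q<n$.*

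*Proof.* (a) By (U), $\sum x_{i_0}^2=\sum x_{i_n}^2$, which gives the first claim. Next, let $\mathbb E$ be the mean over the lifts $(i_0,\dots,i_{2n})$ of $\pi$ traversed twice. By (U), $\mathbb E\,y_{i_q}x_{i_0}=\mathbb E\,y_{i_{q+n}}x_{i_n}$. The hypothesis gives $y_{i_{q+n}}=y_{i_q}$, and the second claim follows.

(b) For some $l$, a shortest path from $s_l$ to $s_0$ has length less than $\min(l,n-l)$. Lift this path from $i_l$. Its endpoint lies in $\mathcal P_{s_0}$, at distance less than $n$ from both $i_0$ and $i_n$. Hence $x_{i_0}=x_{i_n}$.

(c) For $i\in\mathcal P_{s_a}$, let $\hat x_i$ be the value of $x$ at the nodes of $\mathcal P_{s_0}$ within distance $a$ of $i$. This is well defined because $2a<n$. On every lift, $x_{i_0}=\hat x_{i_a}$ and $x_{i_n}=\hat x_{i_{n-a}}$, which proves the formula for $D_\pi$.

If $a\le q\le n-a$, then $T_{\pi,q}(x,x)=c(\rho)c(\rho')T_{C,q-a}(x,\hat x)$. This vanishes by (a), since $C$ is shorter than $n$.

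If $0<q<a$, define $\hat y_i$ in the same way from the nodes of $\mathcal P_{s_q}$ within distance $a-q$ of $i$. Since $2(a-q)+(n-2a)<n$, every lift satisfies $x_{i_q}=\hat y_{i_a}=\hat y_{i_{n-a}}$. Therefore, by (U),

$$
T_{\pi,q}(x,x)=\sum_{\rm lifts}\big(\hat y_{i_a}\hat x_{i_a}-\hat y_{i_{n-a}}\hat x_{i_{n-a}}\big)=0 .
$$

The case $q>n-a$ is symmetric. ∎

By (b), $F_n$ consists of those $x\in F_{n-1}$ with $D_\pi(x)=0$ for all tight $\pi$ of length $n$. Hence $F_n=F_d$ for $n\ge d$. By (C), $F_d$ is the space of vectors that are constant on clusters.

Given a tight $\pi$ and $0<q\le n$, consider an auxiliary path with nodes $0,\dots,n$. Node $l$ is assigned to cluster $s_l$, and the $n$ links are directed toward node $q$. Let $b_{\pi,q}$ be the coefficient of the product of the $n$ link parameters in $\partial R_q/\partial\varphi_0$ at $\varphi=0$. Write $b_\pi=b_{\pi,n}$.

**Lemma 6.** *One has $M_nF_n=0$ and $M_nF_{n-1}\perp F_n$. For $x\in F_{n-1}$ and any $y$,*

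$$
\langle y,M_nx\rangle=\sum_{\pi\text{ tight of length }n}\Big(b_\pi T_{\pi,n}(y,x)+\frac12\sum_{0<q<n}b_{\pi,q}T_{\pi,q}(y,x)\Big). \tag{4}
$$

*Proof.* Consider the coefficient in $R_i$ of a monomial $\beta$ of degree $n$. It is invariant under cluster rotations. Its derivative in direction $x$ therefore vanishes if, among the nodes of $\beta$, $x$ is constant on each cluster. By Lemma 4(a), these nodes are at mutual distance at most $n$. This proves $M_nF_n=0$.

Let $x\in F_{n-1}$. A nonzero contribution requires two nodes of $\beta$ in one cluster at distance exactly $n$. Then $\beta$ is a path with these two endpoints, directed toward $i$. By Lemma 5(b), it is a lift of a tight walk, and its contribution is $b_{\pi,q}(x_{i_0}-x_{i_n})$ with $i=i_q$. Lifts that are not paths have $x_{i_0}=x_{i_n}$ and may be included in the sum. A path with $i$ in its interior is counted once in each direction, which explains the factor $\frac12$. This proves (4).

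If $y\in F_n$, all terms of (4) vanish by Lemma 5(a). ∎

### 3.3 A stability criterion

**Lemma 7.** *Suppose that $\langle x,M_nx\rangle<0$ for all nonzero $x\in E_n$ and all $n\le d$. Then there is $c>0$ such that, for all small $\varepsilon>0$, system (1) has a formation that is locally exponentially stable with rate $c\varepsilon^d$.*

*Proof.* Let $k=U(\theta,\varepsilon)$ be the graph given by (F) with $r=d+3$, and put $z=k-U$. Since (1) is affine in $k$,

$$
\dot z=(-\gamma I+O(\varepsilon))z .
$$

So $z$ decays with rate $\gamma/2$, and the graph contains every solution that is bounded in backward time.

The states with $\theta\in\mathcal S$ and with $k_{ij}$ depending only on the clusters of $i,j$ form an invariant set. Applying (F) on this set gives a formation. It is compact, so it is the part of the graph of $U$ that lies over $\mathcal S$.

The Taylor coefficients of $U$ in $\varepsilon$ are uniquely determined by invariance. Hence they agree with those of $\kappa\circ(\mathrm{id}+\xi)^{-1}$. Introduce $\varphi$ by $\theta=\varphi+\xi(\varphi)$, with $\xi$ truncated at order $d$. On the graph,

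$$
\dot\varphi=w+\sum_{n\le d}\varepsilon^nR^{(n)}(\varphi)+O(\varepsilon^{d+1}),
$$

where the remainder is estimated in $C^1$. By Lemma 4(b), this change of coordinates preserves $\mathcal S$, and the remainder is tangent to $\mathcal S$ at points of $\mathcal S$.

Let $y\in F_d^\perp=E_1\oplus\dots\oplus E_d$ be the displacement of $\varphi$ from $\mathcal S$. Let $\Pi_n$ be the orthogonal projection onto $E_n$, and put

$$
B=\sum_nM_n\Pi_n,\qquad P=\sum_n\varepsilon^n\Pi_n,\qquad W=\sum_n\omega^n\Pi_n .
$$

Lemma 6 gives $M_lE_n=0$ for $l<n$. Also $\varepsilon^{d+1}|y|\le\varepsilon|Py|$. Consequently,

$$
\dot y=BPy+O\big(\varepsilon|Py|+|y|^2+|z|\big).
$$

Again by Lemma 6, $B$ maps $E_n$ into $E_1\oplus\dots\oplus E_n$. Its diagonal blocks have negative definite symmetric parts. In the variables $\omega^{n/2}\Pi_nv$, the off-diagonal terms of $\langle v,WBv\rangle$ have coefficients $O(\omega^{-1/2})$. Hence $\langle v,WBv\rangle\le-c_1|v|^2$ for a large fixed $\omega$ and some $c_1>0$.

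Let $V=\langle y,WPy\rangle$. For small $\varepsilon$ and $|y|\le\varepsilon^{d+1}$,

$$
\dot V\le-c_1|Py|^2+c_2|z|^2\le-c_3\varepsilon^dV+c_2|z|^2 ,
$$

with positive constants independent of $\varepsilon$. Together with the decay of $z$, this proves the claim. ∎

**Lemma 8.** *There is $\eta_N>0$ such that, for graphs with at most $N$ nodes, the hypothesis of Lemma 7 follows from two conditions.*

- ***(S1)*** *For all simple tight walks $\pi,\pi'$ of equal length $n$, one has $b_\pi>0$ and $|b_{\pi,q}|\le\eta_Nb_{\pi'}$ for $0<q<n$.*
- ***(S2)*** *For every starting cluster and core $C$ of a tight walk with $a\ge1$,*
$$\sum_{\rho,\rho'}c(\rho)c(\rho')\,b_{\rho C\rho'^{-1}}>0 .$$

*Proof.* Put $y=x\in F_{n-1}$ in (4). By Lemma 5(a),(c) and (S2), each family $\{\rho C\rho'^{-1}\}$ contributes a negative multiple of $D_C(\hat x)$.

The bilinear form $T_{\pi,q}(y,x)$ vanishes if $D_\pi(x)=0$ or $D_{\pi^q}(y)=0$. Since the spaces are finite-dimensional and there are finitely many graphs,

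$$
|T_{\pi,q}(x,x)|\le C_N\big(D_\pi(x)+D_{\pi^q}(x)\big).
$$

If $\pi$ is simple, so is $\pi^q$, and $D_{\pi^q}(x)=0$ unless $\pi^q$ is tight. Hence, for small $\eta_N$, the simple tight walks contribute at most $-\frac14\sum b_\pi D_\pi(x)$.

Thus $\langle x,M_nx\rangle\le0$. Equality forces $D_\pi(x)=0$ for all tight $\pi$ of length $n$, that is, $x\in F_n$. ∎

### 3.4 The path coefficients

Put $K(\nu)=(1+\mathrm i\nu/\gamma)^{-1}$. The operator $\mathsf K=(1+\gamma^{-1}w\cdot\nabla)^{-1}$ multiplies a mode of frequency $\nu$ by $K(\nu)$. Apart from the terms containing $R\cdot\nabla$, the contribution of a link to (2) is its parameter times

$$
\sin\psi\;\mathsf K[\Gamma(\psi)]=\sum_r\sum_{\sigma=\pm1}\frac{\sigma g_r}{2\mathrm i}\,e^{\mathrm i\sigma\psi}\,\mathsf K[e^{\mathrm ir\psi}].
$$

Substitute $\psi=\psi^0+\zeta+\zeta'$. Here $\psi^0=\varphi_j-\varphi_i$ rotates with frequency $\Omega$, and $\zeta,\zeta'$ are modes with frequencies $\nu,\nu'$. With $r=p-\sigma$, the coefficients of $\zeta e^{\mathrm ip\psi^0}$ and $\zeta\zeta'e^{\mathrm ip\psi^0}$ are

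$$
G(p,\Omega,\nu)=\sum_\sigma\frac{g_r}2\big[K(r\Omega)+\sigma rK(r\Omega+\nu)\big],
$$

$$
H(p,\Omega,\nu,\nu')=\sum_\sigma\frac{\mathrm i\sigma g_r}2\big[K(r\Omega)+\sigma rK(r\Omega+\nu)+\sigma rK(r\Omega+\nu')+r^2K(r\Omega+\nu+\nu')\big].
$$

The integer $p$ is called the *label* of the link. For $p\neq0$, the coefficient of $e^{\mathrm ip\psi^0}$ itself is $G(p,\Omega,0)/(\mathrm ip)$. Also,

$$
H(p,\Omega,0,\nu)=\mathrm ip\,G(p,\Omega,\nu),\qquad \sum_pG(p,0,\nu)=\Gamma(0). \tag{5}
$$

For a tight walk $\pi$, put $\Omega_l=\bar w_{s_{l-1}}-\bar w_{s_l}$ and $\Delta_l=\bar w_{s_0}-\bar w_{s_l}$.

**Lemma 9.** *(a) With $\nu_0=0$ and $\nu_l=p_1\Omega_1+\dots+p_l\Omega_l$,*

$$
b_\pi=\sum_{\substack{p_1,\dots,p_n\\ p_1\ne0,\ \nu_n=0}}\ \frac{\prod_{l=1}^nG(p_l,\Omega_l,\nu_{l-1})}{\prod_{l=1}^{n-1}\mathrm i\nu_l}. \tag{6}
$$

*(b) If $\pi$ is simple and $0<q<n$, then*

$$
b_{\pi,q}=-\sum_{p\ne0}\mathrm ip\Big[H(p,\Omega_q,p\Delta_{q-1},-p\Delta_q)X_{q-1}Y_q+H(-p,-\Omega_{q+1},-p\Delta_{q+1},p\Delta_q)X_qY_{q+1}\Big], \tag{7}
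$$

*where $X_0=-Y_n=1/(\mathrm ip)$ and, for $0<l<n$,*

$$
X_l=\frac{G(p,\Omega_l,p\Delta_{l-1})}{\mathrm ip\Delta_l}X_{l-1},\qquad
Y_l=\frac{G(-p,-\Omega_{l+1},-p\Delta_{l+1})}{-\mathrm ip\Delta_l}Y_{l+1}.
$$

*Proof.* On the auxiliary path, only the nodes $0$ and $n$ belong to cluster $s_0$. So a mode of $R$ depends on $\varphi_0$ if and only if it depends on $\varphi_n$. By Lemma 4(a), the coefficients of $R$ that belong to proper subpaths depend on neither.

By the same lemma, dependence on an endpoint reaches a node only through a monomial containing all links in between. Each link is used once, so no link remains for a factor $R$. The terms $R\cdot\nabla$ in (2) therefore do not contribute to the modes needed here.

(a) It follows that the modes of $\xi_l$ that depend on $\varphi_0$ arise from those of $\xi_{l-1}$ by multiplication with

$$
\frac{G(p_l,\Omega_l,\nu_{l-1})}{\mathrm i\nu_l}\,e^{\mathrm ip_l(\varphi_{l-1}-\varphi_l)} .
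$$

For $0<l<n$, the coefficient of $\bar w_{s_0}$ in $\nu_l$ is $p_1\ne0$, so $\nu_l\ne0$ by (N). At the last node there is no division, and the modes with $\nu_n=0$ form $R_n$. The first link carries an extra factor $1/(\mathrm ip_1)$, which is cancelled by $\partial/\partial\varphi_0$.

(b) Invariance under cluster rotations forces the label $p$ on all links to the left of $q$ and the label $-p$ on all links to its right. The recursion from (a) gives the amplitudes $X_l$ and $Y_l$. The link $q-1\to q$ receives the perturbations $X_{q-1}$ and $-Y_q$. The link $q+1\to q$ receives $Y_{q+1}$ and $-X_q$. Their bilinear terms give (7). The cases $q=1$ and $q=n-1$ are included by (5). ∎

### 3.5 Choice of the learning rule and proof of Theorem 2

*Step 1: the rule.* There exist $z_1,\dots,z_m\in\mathbb C$ with

$$
\sum_{j=1}^mj^2z_j^L=-1,\qquad L=1,\dots,m. \tag{8}
$$

Indeed, the $m$ homogeneous equations $z_0^L+\sum_jj^2z_j^L=0$ have a solution in complex projective $m$-space. Suppose that $z_0=0$. Grouping the equal nonzero $z_j$ then gives a nonsingular homogeneous Vandermonde system with a positive solution, which is impossible. So the solution can be scaled to $z_0=1$.

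Put $z_{-j}=\bar z_j$ and define

$$
\Gamma(\psi)=\delta+\big(1+\alpha h(J\psi)\big)\sin\psi,\qquad
h(\psi)=\sum_{0<|j|\le m}\mathrm ijz_je^{\mathrm ij\psi},\qquad J=\lfloor\Lambda\gamma\rfloor . \tag{9}
$$

The parameters $\Lambda\ge1$, $\delta\in(0,1)$, $\alpha\in(0,1)$ and $\gamma$ will be fixed in this order. Unless stated otherwise, limits are taken as $\gamma\to\infty$. Implied constants may depend on $N,\bar w,\Lambda$, but not on $\alpha$ or $\gamma$.

Let $f_p$ be the Fourier coefficients of $\Gamma(\psi)\sin\psi$. Only two kinds of labels occur:

- *low labels* $|p|\le2$, with $f_0=\frac12$, $f_{\pm1}=\pm\frac{\delta}{2\mathrm i}$ and $f_{\pm2}=-\frac14$;
- *high labels* $p=jJ+\tau$, where $0<|j|\le m$ and $\tau\in\{0,\pm2\}$, with $f_p=\alpha\,\mathrm ijz_jv_\tau$, $v_0=\frac12$ and $v_{\pm2}=-\frac14$.

For a low label, $G=O(1)$ uniformly in $\nu$, and $G\to\mathrm ipf_p$ if $\nu$ stays bounded. For a high label, the bounds $|K|\le1$ and $|K'|\le1/\gamma$ give, uniformly in $\nu,\nu'$,

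$$
G=\mathrm ipf_pK(p\Omega+\nu)+O(\alpha),\qquad H=-p^2f_pK(p\Omega+\nu+\nu')+O(\alpha J). \tag{10}
$$

*Step 2: simple walks.* For a loop, (5) gives $b_\pi=\Gamma(0)=\delta>0$. Let $C$ be a simple closed walk of length $L\ge2$; necessarily $L\le m$. With the differences $\Delta_l$ taken along $C$, define

$$
t_C=\sum_{j,\tau}\mathrm ij\,(\mathrm ijz_jv_\tau)^L\prod_{l=1}^{L-1}\frac1{\Delta_l(1+\mathrm ij\Lambda\Delta_l)} .
$$

This number is real, and (8) gives

$$
\lim_{\Lambda\to\infty}\Lambda^{L-1}t_C=2\big(2^{-L}+2(-4)^{-L}\big)\prod_{l=1}^{L-1}\Delta_l^{-2}>0. \tag{11}
$$

For a simple tight walk $\pi$ of length $n\ge2$, all labels in (6) coincide. Low labels contribute $O(1)$, so (10) yields $b_\pi/J\to\alpha^nt_\pi$. In the same way, (7) and (10) yield

$$
b_{\pi,q}=\sum_{p\text{ high}}\mathrm ip\,f_p^{\,q}f_{-p}^{\,n-q}\,\frac{2\operatorname{Re}K(p\Delta_q)}{\Delta_q}\prod_{0<l<q}\frac{K(p\Delta_l)}{\Delta_l}\prod_{q<l<n}\frac{K(-p\Delta_l)}{\Delta_l}+O(1).
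$$

Here $K(p\Delta_l)\to(1+\mathrm ij\Lambda\Delta_l)^{-1}$. This limit is of order $\Lambda^{-1}$, while its real part is of order $\Lambda^{-2}$. Hence

$$
\limsup|b_{\pi,q}|/J\le C'\alpha^n\Lambda^{-n},
$$

with $C'$ independent of $\Lambda,\delta,\alpha$. By (11), $t_\pi$ is of the larger order $\Lambda^{1-n}$.

Fix $\Lambda$ so large that every simple closed walk $C$ of length $L\geq2$ satisfies $t_C>0$ and $C'\Lambda^{-L}<\eta_Nt_C$. Then, for any $\delta$ and $\alpha$, condition (S1) holds for all large $\gamma$.

*Step 3: location of the high labels.* Let $\pi=\rho C\rho'^{-1}$ be tight, with $a\ge1$ and a core of length $L$. If $L=1$, first sum (6) over the label of the loop. By (5), this produces the factor $\delta$. The loop then counts as a step without a high label.

Write the remaining labels as $p_l=j_lJ+\tau_l$, with $j_l=0$ for low labels. By (N), the condition $\nu_n=0$ means

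$$
\sum_lp_l(\mathbf e_{s_{l-1}}-\mathbf e_{s_l})=0 .
$$

For large $J$, this holds separately for $(j_l)$ and $(\tau_l)$. Thus the index set of (6) is finite and independent of $\gamma$.

Put $\lambda_l=j_1\Omega_1+\dots+j_l\Omega_l$, so that $\lambda_0=\lambda_n=0$. If $\lambda_l\ne0$, then $|\nu_l|$ is of order $J$. If $\lambda_l=0$ and $0<l<n$, then $\nu_l$ is a nonzero constant.

Consider a maximal nonempty interval $a'<l<b'$ on which $\lambda_l\ne0$. Steps $a'+1$ and $b'$ have high labels, and by (N),

$$
\sum_{a'<l\le b'}j_l(\mathbf e_{s_{l-1}}-\mathbf e_{s_l})=0 .
$$

So each of $s_{a'}$ and $s_{b'}$ occurs a second time among $s_{a'},\dots,s_{b'}$. By (3), $n-a'\le b'$ and $n-b'\ge a'$. Therefore $b'=n-a'$, $s_{a'}=s_{b'}$ and $a'\le a$.

It follows that there is at most one such interval. The steps $a'+1,\dots,b'$ contain the core and all high labels. A term of (6) with $n_h\ge1$ high labels thus has size

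$$
O\big(\alpha^{n_h}J^{\,n_h-(b'-a'-1)}\big),\qquad n_h\le b'-a'. \tag{12}
$$

*Step 4: a sum of squares.* For a shortest path $\rho$ of length $a$, define

$$
\Phi_\rho(\nu)=\sum\ \prod_{l=1}^a\frac{p_lf_{p_l}}{\nu_l},\qquad Z_{\rho\rho'}=\sum_\nu\Phi_\rho(\nu)\Phi_{\rho'}(\nu).
$$

The first sum runs over the low labels along $\rho$ with $p_1\ne0$ and $\nu_a=\nu$.

Reversing a path changes the signs of its $\Omega_l$. Since $\nu_n=0$, the frequency at each node of the return path $\rho'^{-1}$ equals the frequency obtained by traversing $\rho'$ forward with the same labels. The core does not change the frequency, because it is a loop or all its labels coincide. So, when both outer paths have low labels, their factors in (6) sum to $Z_{\rho\rho'}$ in the limit. This includes the denominators at positions $a$ and $n-a$.

If $L=1$, then $n_h\le b'-a'-1$ in (12), because the loop has no high label. Hence

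$$
b_\pi=\delta\big(Z_{\rho\rho'}+O(\alpha)\big)+o(1). \tag{13}
$$

If $L\ge2$, a term is of order $J$ only when $n_h=b'-a'$. Such terms with $a'<a$ are $O(\alpha^{L+2}J)$. In those with $a'=a$, the core carries one high label, and its factors sum to $\alpha^Lt_CJ+o(J)$ as in Step 2. Hence

$$
b_\pi/J=\alpha^L\big(t_CZ_{\rho\rho'}+O(\alpha)\big)+o(1). \tag{14}
$$

It remains to show that the real number

$$
\sum_{\rho,\rho'}c(\rho)c(\rho')Z_{\rho\rho'}=\sum_\nu\Big(\sum_\rho c(\rho)\Phi_\rho(\nu)\Big)^2 \tag{15}
$$

is positive. At $\delta=0$, all $\Phi_\rho$ are real, so it suffices to find one nonzero square.

Fix a path $\rho$ and give it the alternating labels $2,-2,2,\dots$. The vector $\sum_lp_l(\mathbf e_{s_{l-1}}-\mathbf e_{s_l})$ is nonzero at every vertex of $\rho$. By (N), any labeled shortest path with the same final frequency gives the same vector. It must then pass through all vertices of $\rho$, so it equals $\rho$ and has the same labels. For this frequency, the inner sum in (15) has exactly one term, and that term is nonzero. So (15) is positive at $\delta=0$ and, by continuity, for small $\delta$.

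*Step 5: choice of the constants.* Only finitely many graphs, partitions and tight walks are involved. Fix $\delta<\eta/2$ so that all sums (15) are positive. Next fix $\alpha$ with $\alpha|h|_0<\eta/2$, so small that the errors $O(\alpha)$ in (13) and (14) preserve this positivity. Then (S1) and (S2) hold for all $\gamma$ beyond some $\gamma_0$. Lemmas 8 and 7 provide $\mu_0$ and $c$, which completes the proof of Theorem 2. ∎

**Remark 2.** Formula (11) explains the role of adaptation. For static coupling, $K\equiv1$, and the weight of a cycle contains $\prod_l\Delta_l^{-1}$. By Lagrange's interpolation identity, these products sum to zero over the starting clusters of the cycle. They cannot all have the same sign, in agreement with Proposition 1. At the high labels, the adaptation law acts as an additional integrator and replaces the product by $\prod_l\Delta_l^{-2}$, which is positive for every starting cluster.

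## 4. Examples

**Example 1.** Let (A1), (A2) and (N) hold, and suppose that there are no intra-cluster edges. Suppose also that any two nodes of a cluster are joined by a sequence of nodes of that cluster in which consecutive ones have a common neighbor. A star partitioned into its hub and its leaves is an instance. Only $E_2$ can be nonzero, and $b_{\pi,1}=0$ by the symmetry of the auxiliary path.

For $\Gamma(\psi)=\sin(\psi+\vartheta)$, $\pi=(s,r,s)$ and $\Delta=\bar w_s-\bar w_r$, formula (6) gives

$$
b_\pi=\frac{\gamma^{-1}\cos2\vartheta-\Delta^{-1}\sin2\vartheta}{4(1+\Delta^2/\gamma^2)^2}.
$$

By Lemma 7, the rule $\Gamma=\sin$ stabilizes the formation for every $\gamma>0$ and all sufficiently small $\mu$. For the Hebbian rule $\Gamma=\cos$, the coefficient has the opposite sign.

**Example 2.** Let $\mathcal G$ be a hexagon whose three pairs of opposite nodes are the clusters, and let (A1) and (N) hold. The nodes of a cluster are not adjacent and have no common neighbor. By Proposition 1, no static pairwise phase coupling makes this pattern exponentially stable.

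Here only $E_3$ is nonzero, and the tight walks of length $3$ are the triangles of $\mathcal Q$. Take $\Gamma(\psi)=\sin\psi\,\sin J\psi$ with $J=\lfloor\Lambda\gamma\rfloor$. The computation of Step 2 gives

$$
\lim_{\Lambda\to\infty}\lim_{\gamma\to\infty}\frac{\Lambda^2b_\pi}J=\frac3{128\,\Delta_1^2\Delta_2^2},\qquad
\lim_{\Lambda\to\infty}\lim_{\gamma\to\infty}\frac{\Lambda^2b_{\pi,q}}J=0\quad(q=1,2).
$$

Hence the formation is locally exponentially stable if first $\Lambda$ and then $\gamma$ are chosen large, and $\mu$ is sufficiently small.

## 5. Conclusion

For undirected networks satisfying (A1), (A2) and (N), a formation can be stabilized by adaptive coupling exactly when each cluster lies in one component of the network. Intra-cluster links are therefore not a structural requirement for stability. The stabilizing rule depends on the frequencies, the decay rate and the size bound, but not on the graph or the partition.

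The stability obtained is local. The construction needs large $\gamma$ and small $\mu$, and the thresholds are not estimated. Directed graphs, for which property (U) can fail, are not covered. Resonant cluster frequencies and stabilization with a prescribed small $\gamma$ also remain open.
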